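# How Often Must a Metareasoner Change Its Plan?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with limited time to evaluate its options should let early results affect what it evaluates later. We ask how many times it must change its plan to be nearly optimal. We use the action evaluation model of Conitzer and Sandholm, in which the options are independent, and we measure utility from a fallback option of known value. When each option is evaluated in one step, we show that some policy with at most $b$ changes of plan loses at most a fraction $2e^{-b/e}$ of the optimal utility, whatever the number of options, their evaluation costs, and the deadline. The exponent is tight, so in the worst case $(e+o(1))\ln(1/\epsilon)$ changes are necessary and sufficient for a relative loss of $\epsilon$. When evaluations may take two steps, $\Omega(\epsilon^{-1/8})$ changes can be necessary. Finally, we show that exactly optimal action evaluation is $\mathcal{PSPACE}$-complete even when each option has at most one yes/no test, with costs written in binary. This answers a question of Conitzer and Sandholm.

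## 1 Introduction

An agent that cannot afford every useful computation or measurement has to decide which ones to make. Decision theory prescribes how to do this metareasoning (e.g., [14, 17]), but it prescribes a contingency strategy that may react to every result. A practical agent would rather draw up a list of things to examine, work through it, and replace it only occasionally.

We determine what this costs in the ACTION-EVALUATION problem of Conitzer and Sandholm [3], where a time budget is spent on evaluating independent actions before one of them is chosen. Their paper notes that contingency strategies can be exponentially large. Yet the optimal policy in their example changes course at most once, and a fixed list is optimal in their $\mathcal{NP}$-hardness reduction. How many changes of plan does the problem really call for?

The closest earlier work is on *stochastic probing*, where evaluations take one step and only evaluated actions may be chosen. There, a plan that is never changed obtains half of the optimal utility [2], and a fraction $1-1/e$ when all costs are equal [1]. The approximation schemes for equal costs [9, 18] come within $\epsilon$ of the optimum using a number of adaptive rounds polynomial in $1/\epsilon$. Limited adaptivity has also been studied for submodular objectives [6]. For evaluations with many steps, $\mathcal{NP}$-hardness [3, 16] and constant-factor approximations [11] are known. We know of no earlier bound for this problem that is logarithmic in $1/\epsilon$.

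We first treat one-step evaluations (Section 2). Measuring utility from a fallback action, we show that a relative loss of $\epsilon$ takes $e\ln(1/\epsilon)$ changes of plan in the worst case, up to an additive $O(\ln\ln(1/\epsilon))$. The upper bound holds for arbitrary costs and the lower bound holds for equal costs. The upper bound is an existence result. It rests on a property of a suitably chosen optimal policy: the probability that the best value found so far will be the final one never decreases, on any run.

We then show that two-step evaluations can require exponentially more changes of plan (Section 3). Finally, we turn to computational complexity (Section 4). Conitzer and Sandholm asked whether the general problem is $\mathcal{PSPACE}$-complete. We show that it is so already with one yes/no test per action and costs in binary. On the other hand, for one-step evaluations, approximation with inverse-polynomial relative error is not $\mathcal{PSPACE}$-hard unless $\mathcal{PSPACE}$ is contained in nondeterministic quasipolynomial time.

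## 2 Revising the plan when evaluations take one step

We begin with actions that are each evaluated by a single test, and prove upper and lower bounds with the same exponent.

### 2.1 Motivating example

A design agent has time to simulate two of three candidate designs. Design $A$ works with probability $\frac12$ and is then worth 4. Design $B$ works with probability $\frac12$ and is then worth 3. Design $C$ works with probability $\frac1{20}$ and is then worth 20. A faulty design is so harmful that an untested one is never adopted. Keeping the old design is worth 0.

The best fixed plan is to simulate $A$ and $C$, for an expected utility of 2.9. It is better to start with this plan and replace $C$ by $B$ if $A$ fails. That gives $\frac12\cdot 4.8+\frac12\cdot 1.5=3.15$, which is optimal. The right amount of risk depends on what the agent already holds, and in a large instance this can change many times.

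### 2.2 Definitions

We recall the model of [3].

**Definition 1 (ACTION-EVALUATION)** *Each action has a finite rooted tree, with a value at each leaf, a cost at each inner node, and a probability distribution over the children of each inner node. The value of an inner node is the expected value of its children. Every action starts at its root. An evaluation step on an action pays the cost of its current node and moves it to a random child, independently of the other actions. A policy chooses steps adaptively, spends at most $N$ on every run, and upon stopping receives the largest value of a current node. We are asked whether some policy of maximum expected utility takes its first step on action 1.*

We write $\mathrm{OPT}$ for the maximum expected utility. In statements about relative loss we assume that there is a *fallback*, that is, a tree of depth 0 with value 0. If the values are nonnegative, adding a fallback changes nothing, and otherwise they can first be shifted.

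**Definition 2** *A* plan *is a finite list of actions. A policy* makes at most $b$ revisions *if a plan can be attached to each history that it reaches so that*

- *the policy stops if the plan is empty, and otherwise takes a step on the plan's first entry;*
- *after a step, the new plan is the old one without its first entry, with at most $b$ exceptions on each run.*

The initial plan is free, and the agent sees every result when deciding whether to revise. For binary outcomes this measure is a relative of the rank of a decision tree [5].

### 2.3 Results

Suppose that all trees have depth at most 1. Let $X_i$ be the random leaf value of action $i$, and let $F_i(m)=\Pr[X_i\le m]$. A *state* $(S,m)$ consists of the set $S$ of evaluated actions and the *incumbent* $m$, which is the maximum of 0 and the values observed. An outcome that exceeds the incumbent is a *record*. Let $\mu(S)\geq 0$ be the largest root value of an action outside $S$. The optimal expected utility from a state satisfies
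$$V(S,m)=\max\Big\{\max(m,\mu(S)),\ \max_i \mathbb{E}\,V(S+i,\max(m,X_i))\Big\},$$
where $i$ ranges over the unevaluated actions of depth 1 that are still affordable.

By backward induction, $V(S,\cdot)$ is convex and piecewise linear, with slopes in $[0,1]$. Hence its right derivative $\sigma(S,m)$ is nondecreasing in $m$. Also, the *remaining gain* $g(S,m)=V(S,m)-m$ is nonnegative and nonincreasing in $m$.

Let $\pi^*$ be an optimal policy that, among the terms attaining the maximum, always picks one with the largest right derivative in $m$. That derivative equals $\sigma(S,m)$. So if $\pi^*$ stops, then $\sigma(S,m)$ is 1 when $m\ge\mu(S)$ and 0 otherwise. If $\pi^*$ evaluates $i$, then
$$\sigma(S,m)=F_i(m)\,\sigma(S+i,m). \tag{1}$$

Unrolling (1) shows that $\sigma(S,m)$ is the probability that $\pi^*$, started at $(S,m)$, ends with utility exactly $m$. Moreover, *$\sigma$ never decreases along a run of $\pi^*$*, because $\sigma(S+i,x)\ge\sigma(S+i,m)\ge\sigma(S,m)$ for $x\ge m$.

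The next lemma turns this into a Poisson bound on the utility at stake after many records. Let $\psi_j(\lambda)$ be the probability that a Poisson variable of mean $\lambda$ is at least $j$.

**Lemma 1** *Run $\pi^*$ from $(S,m)$. Let $L_j(S,m)$ be the expected value of $g$ just after the $j$th record, counting 0 if there is no such record, and let $L_0=g$. If $\sigma(S,m)\ge e^{-\lambda}$, then $L_j(S,m)\le \psi_j(\lambda)\,g(S,m)$.*

**Proof**: We use backward induction on $S$. The claim is trivial if $j=0$ or $\pi^*$ stops. Otherwise, let $\pi^*$ evaluate $i$, and put $F=F_i(m)$ and $\lambda'=\lambda+\ln F$. By (1), $\lambda'\ge0$ and $\sigma(S+i,x)\ge e^{-\lambda'}$ for all $x\ge m$. Let
$$A=F\,g(S+i,m),\qquad B=\mathbb{E}\big[g(S+i,X_i)\mathbf{1}_{X_i>m}\big].$$
Then $g(S,m)=A+B+\mathbb{E}(X_i-m)^+\ge A+B$. Since $g$ is nonincreasing, $B\le(1-F)g(S+i,m)$, and hence $B\le(1-F)(A+B)$. Using the induction hypothesis and then $\psi_{j-1}\ge\psi_j$, we get
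$$L_j(S,m)\le A\psi_j(\lambda')+B\psi_{j-1}(\lambda')\le(A+B)\big(F\psi_j(\lambda')+(1-F)\psi_{j-1}(\lambda')\big).$$
A Poisson variable of mean $\lambda$ is the sum of independent ones of means $\lambda'$ and $-\ln F$, and the second is 0 with probability $F$. So the last factor is at most $\psi_j(\lambda)$. ∎

To use the lemma, we must get through the early part of the run, where $\sigma$ is small, without revising. We borrow two ideas. Steering an adaptive policy by simulated outcomes comes from work on adaptivity gaps [2, 12]. Saving a limited number of choices for the last records comes from multiple-choice stopping problems [7, 10, 13], where losses exponentially small in the number of choices are known [7, 13]. In those problems the order of observations is not under the agent's control. Lemma 1 lets us handle an order that depends on the outcomes.

**Theorem 1** *In every instance with a fallback and trees of depth at most 1, and for every $b\ge1$, some policy with at most $b$ revisions has expected utility at least $(1-2e^{-b/e})\,\mathrm{OPT}$.*

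**Proof**: Let $\lambda=b/e$, and call a state *settled* if $\sigma\ge e^{-\lambda}$. A run of $\pi^*$ that becomes settled remains so.

We define a *virtual run* of $\pi^*$. At a settled state it uses the true outcome of the action evaluated. Suppose that $\pi^*$ evaluates $i$ at an unsettled state $(S,m)$. Let $R$ be the set of $x$ for which $(S+i,\max(m,x))$ is settled. If $X_i\in R$, the virtual run uses $X_i$. Otherwise it uses a *simulated* value, drawn independently from the distribution of $X_i$ conditioned on $X_i\notin R$. The value used has the distribution of $X_i$, so the virtual run is distributed as a run of $\pi^*$. Its utility $U^*$ therefore has mean $\mathrm{OPT}$.

The simulated values can be drawn in advance. Starting at $(\emptyset,0)$, we draw them one after another until $\pi^*$ stops or selects an action for which $X_i\in R$ is certain. The actions selected along this path form our initial plan, which agrees with the virtual run until that run settles.

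When the virtual run settles, we revise to the list of actions that $\pi^*$ would evaluate if there were no further records. (If the initial state is settled, we start with this list.) We revise in the same way at each of the next $b-1$ records of the virtual run. After that we finish the current plan whatever happens, which is feasible because costs do not depend on outcomes. This policy makes at most $b$ revisions. Let $U\ge0$ be its true utility. There are two ways in which $U$ can fall short of $U^*$.

First, the virtual run may have a $b$th record after its first settled state. That record is a true value, so $U$ is at least as large as it. By Lemma 1, the expected shortfall on such runs is at most $\psi_b(\lambda)$ times the expected value of $g$ at the first settled state (counting 0 if there is none). Since $g\le V$, this is at most $\psi_b(\lambda)\,\mathrm{OPT}$.

On all other runs we evaluate exactly the actions of the virtual run. Then $U<U^*$ is possible only if the final virtual incumbent is a simulated value exceeding $\mu$. In that case the final state has $\sigma=1$ and is settled. Let $(S,m)$ be the last unsettled state and $i$ the action evaluated there. All outcomes used from this step on are true ones, so none of them is a record. Thus $U^*=m$, and $(S+i,m)$ is settled.

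Call an unsettled state $(S,m)$ *critical* if $\pi^*$ evaluates an action $i$ there for which $(S+i,m)$ is settled. Every successor of a critical state is settled, so a run contains at most one critical state. Given that it is reached, the event $U^*=m$ has probability $\sigma(S,m)<e^{-\lambda}$, and the shortfall is then at most $m$. Since $m\le U^*$ always, the expected shortfall of this second kind is at most $e^{-\lambda}\,\mathrm{OPT}$.

Finally, for a Poisson variable $Z$ of mean $\lambda$,
$$\psi_b(\lambda)\le e^{-b}\,\mathbb{E}e^{Z}=e^{\lambda(e-1)-b}=e^{-\lambda}.$$
So $\mathbb{E}U\ge(1-2e^{-\lambda})\,\mathrm{OPT}$. Fixing the best choice of simulated values makes the policy deterministic. ∎

The proof uses the budget only through the fact that the feasibility of a sequence of evaluations does not depend on their outcomes. With sequences in place of sets, it applies to any prefix-closed family of feasible sequences. With $\mu\equiv0$, it applies to stochastic probing for the maximum value.

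We now prepare the lower bounds. Our instances have actions $(t,\beta)$ for $1\le t\le n+1$ and $\beta\in\{0,1\}$. Among the outcomes of each are a *hit*, written 1, and a *miss*, written 0. For a binary word $w=w_1\dots w_t$ with $t\le n$, put $w_0=1$. Let $h_w$ be the history in which step $s$ evaluated $(s,w_{s-1})$ and had outcome $w_s$, for $1\le s\le t$. The *echo move* at $h_w$ is to evaluate $(t+1,w_t)$.

For a given policy, let $\mathcal{E}$ be the set of words $w$ such that the policy echoes at every proper prefix of $w$ but not at $w$. The *regret* of a move (including stopping) is the expected utility lost by making it, if optimal play follows. The loss of a policy is the expected sum of its regrets, so
$$\text{loss}\ \ge\ \sum_{w\in\mathcal{E}}\Pr[h_w]\cdot(\text{regret of the move made at }h_w). \tag{2}$$

Write $\|w\|$ for the number of ones in $w$. Part (a) of the next lemma is a standard mistake-counting argument (cf. [15]).

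**Lemma 2** *Let the policy make at most $b\geq 1$ revisions, and put $c=b+1$.*

*(a) If $n=2b+1$, then $\sum_{w\in\mathcal{E}}2^{-|w|}\ge\frac12$.*

*(b) If $n=c^2$ and $\rho=\frac1{ec}$, then $\sum_{w\in\mathcal{E}}\rho^{\|w\|}\ge\frac{1}{4e\,c^{5/2}}$.*

**Proof**: For each $w$ of length less than $n$, we mark exactly one of $w0$ and $w1$. If the policy echoes at $w$ and all its prefixes, we mark one whose echo move is not the second entry of the plan at $h_w$. This is possible because the two echo moves differ. Otherwise we mark either one. Echoing at a marked word requires a revision. So if the policy echoes at $w$ and all its prefixes, at most $b$ of these words are marked.

For (a), a uniformly random word of length $2b+1$ has more than $b$ marked prefixes with probability $\frac12$. It then has a prefix in $\mathcal{E}$.

For (b), define $f(k,0)=1$, $f(0,j)=0$ for $j\ge1$, and
$$f(k,j)=\min\{1,\ f(k-1,j)+\rho f(k-1,j-1)\}\qquad(k,j\ge 1).$$
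By induction, $f$ is nonincreasing in $j$. Consider a word $w$ at whose proper prefixes the policy echoes. Let $k=n-|w|$, and let $j$ be $c$ minus the number of marked prefixes of $w$, including $w$ itself. Let $Y(w)$ be the sum of $\rho^{\|u\|}$ over the words $u$ with $wu\in\mathcal{E}$.

We claim that $Y(w)\ge f(k,j)$. If $w\in\mathcal{E}$, then $Y(w)=1$. Otherwise $j\ge1$, and the case $k=0$ is trivial. For $k\geq 1$ we have $Y(w)=Y(w0)+\rho Y(w1)$. By induction, one of $Y(w0),Y(w1)$ is at least $f(k-1,j)$ and the other is at least $f(k-1,j-1)$. Since $\rho\le1$ and $f(k-1,j)\le f(k-1,j-1)$, the claim follows in either case.

It remains to bound $f(n,c)$. Let $a(k,j)$ count the words of length $k$ with $j$ ones in which at least a fraction $1/c$ of every suffix consists of ones. This count is 0 for $k>cj$, so always $a(k,j)\le\binom{cj}{j}\le\rho^{-j}$. Also $a(k,j)\le a(k-1,j)+a(k-1,j-1)$. Hence $f(k,j)\ge\rho^ja(k,j)$ by induction.

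Every word of length $c^2$ with $c$ ones has a rotation counted by $a(n,c)$, by the argument of the cycle lemma [4]. Indeed, give weight $c-1$ to ones and $-1$ to zeros, and start just after a prefix of maximum weight. Then all suffixes have nonnegative weight. Using $c!\le e\sqrt c\,(c/e)^c$ and $(1-1/c)^c\ge\frac14$, we obtain
$$f(n,c)\ \ge\ \frac{\rho^c}{c^2}\binom{c^2}{c}\ \ge\ \frac{\rho^c(c^2-c)^c}{c^2\,c!}\ \ge\ \frac1{4e\,c^{5/2}}.\qquad ∎$$

**Theorem 2** *For every $b\ge1$ there is an instance with a fallback, trees of depth at most 1, unit costs, and branching factor at most 4, in which every policy with at most $b$ revisions loses a fraction $\Omega(b^{-16}e^{-b/e})$ of $\mathrm{OPT}$.*

**Proof**: Take $c,n,\rho$ as in Lemma 2(b), and let $N=n+1$. For now we allow each action a *bonus* in $[0,1]$, which is added to the utility if the action is evaluated. We remove the bonuses at the end. Let
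$$\gamma=\frac1{4N},\quad \eta=\frac{\gamma^3}{8(N+1)},\quad \delta=\frac{\rho}{100N},\quad \xi=\frac{3\delta}{2\rho},\quad p_1=\rho,\quad p_0=\rho+\delta .$$
Let $D_N=1$ and $D_{t-1}=D_t-\gamma D_t^2$. These numbers lie in $[\frac34,1]$, and any two differ by at least $\gamma/2$.

Action $(t,\beta)$ has bonus $1-\gamma D_t^2$. With probability $2\gamma D_t$ it yields the *top* value 1. Otherwise it yields a hit of value $\eta(t+\beta\xi)$ with conditional probability $p_\beta$, and a miss of value $-100$ with the remaining probability. There are also $N$ *fillers*, with bonus 1 and the single outcome $-100$, and a fallback. All root values other than the fallback's are negative.

*The order of evaluation.* Define the shortfall of a run as $N+1$ minus its utility. It is the sum of one minus the final incumbent and, for each of the $N$ time steps, one minus the bonus collected. Once the top value is found, fillers make the remaining shortfall 0. Call a history *on schedule* if it contains no top outcome and each step $s$ evaluated an action $(s,\cdot)$.

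Suppose for a moment that hits have value 0. We have the identity
$$\gamma D_s^2+(1-2\gamma D_s)D_t=D_{t-1}+\gamma(D_s-D_t)^2,$$
which also covers a filler if we replace $D_s$ by 0. By backward induction, the expected remaining shortfall after $t$ steps without a top outcome is at least $D_t$. From a history on schedule, this is attained by staying on schedule until the top value appears. Any other move, including stopping, adds at least $\gamma^3/4$.

Restoring the values of hits lowers any shortfall by at most $\eta(N+1)=\gamma^3/8$. So a move that leaves the schedule has regret at least $\gamma^3/8$.

*The choice within a pair.* It follows that at a history on schedule, of length $t$ and with incumbent $\eta x$, the optimal remaining shortfall is $D_t-\eta Q_t\Phi_t(x)$. Here $Q_t=\prod_{s>t}(1-2\gamma D_s)\ge\frac12$, $\Phi_N(x)=x$, and
$$\Phi_{t-1}(x)=\max_\beta\big\{p_\beta\Phi_t(t+\beta\xi)+(1-p_\beta)\Phi_t(x)\big\}\qquad(0\le x\le t).$$
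Put $r_t=(1-p_0)^{N-t}$. By induction, the difference quotients of $\Phi_t$ on $[0,t+1]$ lie between $r_t$ and $(1-p_1)^{N-t}\le e^{2\delta N}r_t\le1.01r_t$. The term for $\beta=1$ exceeds the term for $\beta=0$ by
$$\Delta=\rho\big(\Phi_t(t+\xi)-\Phi_t(t)\big)-\delta\big(\Phi_t(t)-\Phi_t(x)\big).$$
The first product lies between $1.5\,\delta r_t$ and $1.515\,\delta r_t$. If $t=1$ or step $t-1$ was a hit, then $t-x\le1$, and so $\Delta\ge0.4\,\delta r_t$. If step $t-1$ was a miss, then $t-x\ge2-\xi\ge1.99$, and so $\Delta\le-0.4\,\delta r_t$. Therefore every move at $h_w$ other than the echo move has regret at least $\frac{\eta\delta}{5}(1-p_0)^{n-|w|}$.

*The loss.* We have $\Pr[h_w]\ge\frac12\rho^{\|w\|}(1-p_0)^{|w|}$. By (2) and Lemma 2(b), the loss is at least
$$\frac{\eta\delta}{10}\,(1-p_0)^n\,\frac1{4e\,c^{5/2}}.$$
Now $(1-p_0)^n\ge e^{-np_0-np_0^2}\ge e^{-c/e-2}$. Also $\eta=\Theta(c^{-8})$, $\delta=\Theta(c^{-3})$, and $\mathrm{OPT}\le N+1=O(c^2)$. This gives the stated relative loss.

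*Removing the bonuses.* Replace a bonus $a$ by a new leaf with value $H$ and probability $a/H$, scaling the other probabilities by $1-a/H$. For large $H$ the root values remain negative. Restricting a policy to the runs without a new leaf gives a policy for the instance with bonuses, with no more revisions, and every policy for that instance arises in this way. As $H\to\infty$, the contribution of the new leaves, $H\Pr[\text{some new leaf is seen}]$, tends to the expected total bonus. The contribution of the other runs tends to the expected final incumbent. There are finitely many policies, so a large enough $H$ preserves at least half of the relative loss. ∎

Solving the bounds of Theorems 1 and 2 for $b$ answers our question.

**Corollary 1** *Let $b(\epsilon)$ be the least number of revisions that achieves $(1-\epsilon)\,\mathrm{OPT}$ on all instances with a fallback and trees of depth at most 1. As $\epsilon\to0$,*
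$$e\ln(1/\epsilon)-O(\ln\ln(1/\epsilon))\ \le\ b(\epsilon)\ \le\ \lceil e\ln(2/\epsilon)\rceil .$$

## 3 Revising the plan when evaluations can take two steps

We now show that the exponential decay in Theorem 1 does not survive a second evaluation step.

### 3.1 Motivating example

Suppose that a quick simulation occasionally gives our design agent a promising lead, and that following it up takes all the remaining time. If the lead comes to nothing, the agent is left with what it held when the lead appeared. An early incumbent then has a noticeable chance of being final, even though it will almost surely be beaten if no lead appears. The agent can no longer afford to ignore early results.

### 3.2 Results

**Theorem 3** *For every $b\ge1$ there is an instance with a fallback, trees of depth at most 2, and branching factor at most 3, in which every policy with at most $b$ revisions loses a fraction $\Omega(b^{-8})$ of $\mathrm{OPT}$. Hence a relative loss of at most $\epsilon$ can require $\Omega(\epsilon^{-1/8})$ revisions.*

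**Proof**: Let $n=2b+1$, $N=n+2$, $\alpha=\frac1{10N^3}$, and $\eta=\alpha^2$. Put $q_0=\frac12$, $q_1=\frac14$, and $\tau_t=\eta(t-\frac32)$.

Besides the fallback there are actions $(t,\beta)$ for $1\le t\le n+1$. The root of $(t,\beta)$ has cost 1. Its children are a hit of value $\eta t$ and a miss of value $-10N$, each with probability $\frac{1-\alpha}2$, and an inner node called a *lead*, with probability $\alpha$. The lead has cost $N-t$. It yields $\tau_t+(N-t)/q_\beta$ with probability $q_\beta$, and $-10N$ otherwise. All inner nodes have negative value. The expected positive part of the lead's outcome is within $\eta N$ of $N-t$.

Consider $h_w$ with $|w|=t-1$, and let $A_t=\alpha\sum_{k=t}^{N-1}(N-k)$. If the $k$th root evaluated belongs to $(s,\beta)$, its lead can be afforded only if $s\ge k$. The utility is at most $\eta N$ plus the positive parts of the outcomes of the leads pursued. So every continuation from $h_w$ has expected utility at most
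$$A_t+\eta N+\alpha\eta N^2\le A_t+\alpha/10 .$$
If the next move is not on an action $(t,\cdot)$, this bound drops by at least $\alpha$. On the other hand, evaluating an action $(k,\cdot)$ at each step $k$ and pursuing the first lead gives at least $A_t-\alpha^2N^3-\alpha\eta N^2\ge A_t-\alpha/5$. Hence every move other than $(t,0)$ and $(t,1)$ has regret at least $\alpha/2$. The upper bound also shows that $\mathrm{OPT}\le\alpha N^2$.

Now compare $(t,0)$ with $(t,1)$. After a hit or a miss they leave equivalent problems, because the lead of the unevaluated member of the pair can no longer be afforded. If a lead appears, pursuing it at once gives at least $1-\eta N$. Any other move forfeits it and gives at most $\alpha N^2$. So it is pursued, and with incumbent $m$ this gives
$$m+(N-t)+q_\beta(\tau_t-m).$$
Thus $(t,1)$ is better than $(t,0)$ by exactly $\frac\alpha4(m-\tau_t)$. If $t=1$ or the previous step was a hit, then $m-\tau_t=\eta/2$. Otherwise $m-\tau_t\le-\eta/2$. So every move other than the echo move has regret at least $\alpha^3/8$.

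Since $\Pr[h_w]\ge\frac12\cdot2^{-|w|}$, inequality (2) and Lemma 2(a) give a loss of at least $\alpha^3/32$. Relative to $\mathrm{OPT}$, this is at least $\alpha^2/(32N^2)=\Omega(b^{-8})$. ∎

## 4 Choosing the first step when every test is yes/no

We return to one-step evaluations, and compare the complexity of exact and approximate metareasoning.

### 4.1 Motivating example

Suppose that the design agent must choose one last test. One candidate is worth 4 with probability $\frac12$, and the other is worth 7 with probability $\frac14$. With incumbent $m\le4$, the expected gains are $(4-m)/2$ and $(7-m)/4$. So the agent tests the first candidate if $m<1$ and the second if $m>1$. If the two tests take different amounts of time, the agent's total spending now depends on an earlier result. By chaining such choices, we can store many results in the digits of the remaining budget, although the incumbent itself records only the best one.

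### 4.2 Definitions and results

We reduce from the following problem, which is $\mathcal{PSPACE}$-complete [19] (see also [8]).

**Definition 3 (QUANTIFIED-SUBSET-SUM)** *We are given nonnegative integers $a_1,d_1,\dots,a_n,d_n,T$ in binary. We are asked whether*
$$\forall y_1\exists x_1\cdots\forall y_n\exists x_n:\ \sum_{t=1}^n(a_ty_t+d_tx_t)=T,$$
*where the variables range over $\{0,1\}$.*

**Theorem 4** *ACTION-EVALUATION, with numbers in binary, is $\mathcal{PSPACE}$-complete. It remains so when every tree either has depth 0, or has depth 1 and two leaves.*

**Proof**: For membership, we compute optimal expected utilities by depth-first recursion. The depth is at most the number of nodes. Every expected utility has a denominator dividing the product of the denominators in the input, so polynomial space suffices.

For hardness, take a QUANTIFIED-SUBSET-SUM instance. Let $W=\sum_t(a_t+d_t)$ and $K=2^{9n+5}(W+5)$. Put $\theta_0=0$ and $\theta_t=K^t$ for $t\ge1$. Let $p_0=\frac12$ and $p_1=\frac14$, and define
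$$s_{t,y}=(1-p_y)2^{-(n-t)}\quad(0\le t\le n),\qquad s_{n+1,0}=s_{n+1,1}=1 .$$
Note that $s_{t,y}=(1-p_y)s_{t+1,0}$.

For $1\le t\le n$, *group* $t$ has four actions $(t,y,x)$. Such an action has *claim* $y$ and *weight* $w=a_ty+d_tx$. Group 0 consists of action 1 alone, with claim 0 and weight 0. An action of group $t$ with claim $y$ and weight $w$ costs $2^t(T+1)+w$. It *succeeds* with probability $p_y$, and then has value
$$v=\theta_{t+1}+\frac{s_{t,y}(\theta_{t+1}-\theta_t)+w}{p_y\,s_{t+1,1}}. \tag{3}$$
The ratio $s_{t,y}/(p_ys_{t+1,1})$ lies in $[\frac23,3]$, and $w/(p_ys_{t+1,1})\le K$. So $\frac32\theta_{t+1}\le v\le5\theta_{t+1}$, and a success in a higher group beats every success in a lower group.

The budget is $N=(2^{n+1}-1)(T+1)+T$. Let $G=\theta_{n+1}+T$. As in [3], we add a fallback and a *rival* action that takes the whole budget. The rival costs $N$ and succeeds with probability $\frac12$, with value $2G$. Every failure has value $-10G$, so untested actions are worse than the fallback. Testing the rival gives expected utility $G$ and excludes every other test. It therefore suffices to prove the following about policies that avoid the rival: none exceeds $G$, any that attains $G$ starts with action 1, and one attains $G$ if and only if the quantified formula is true.

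Call such a policy *$t$-honest* if on every run

- it tests exactly one action from each of the groups $t,\dots,n$, in increasing order; and
- for $t<u\le n$, its claim in group $u$ is 1 exactly when its test in group $u-1$ succeeded.

Tests from lower groups may occur anywhere. Every policy is $(n+1)$-honest.

*The utility of a $t$-honest policy.* Let $\omega$ be the vector of outcomes of all actions in groups below $t$. The *reference run* for $\omega$ is the run in which all tests from groups $t,\dots,n$ fail. Let $m(\omega)$ be its final incumbent. Let $y_u$ and $w_u$ be the claim and weight chosen in group $u\ge t$, and note that $y_t$ is determined by $\omega$. (The symbol $y_{n+1}$ may be read as either 0 or 1.) We show that the expected utility is
$$\theta_{n+1}+\mathbb{E}\sum_{u=t}^nw_u+\mathbb{E}\big[s_{t,y_t}(m(\omega)-\theta_t)\big]. \tag{4}$$

Given $\omega$, the reference run occurs with probability $s_{t,y_t}$. So reference runs contribute $\mathbb{E}[s_{t,y_t}m(\omega)]$. Once an action of group $u\ge t$ with claim $y$ is selected, it turns out to be the highest success with probability $p_ys_{u+1,1}$. By (3), this probability times its value equals
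$$\big(p_ys_{u+1,1}+(1-p_y)s_{u+1,0}\big)\theta_{u+1}-s_{u,y}\theta_u+w_u.$$
Taking expectations, group $u$ contributes
$$\theta_{u+1}\,\mathbb{E}s_{u+1,y_{u+1}}-\theta_u\,\mathbb{E}s_{u,y_u}+\mathbb{E}w_u.$$
The sum over $u$ telescopes, which proves (4).

*Dishonest policies.* Suppose that a policy is $t$-honest but not $(t-1)$-honest, where $t\ge1$. No run tests two actions from group $t-1$, because the run would then cost at least $2^{n+1}(T+1)>N$. Let $J(\omega)$ be 1 if the reference run has a success in group $t-1$, and 0 otherwise. Call $\omega$ *bad* if its reference run has no test in group $t-1$, or if $t\le n$ and $y_t\ne J$.

Some $\omega$ is bad. For $t=n+1$ this is immediate, as every run is a reference run. For $t\le n$, suppose that no $\omega$ is bad. Then every reference run tests group $t-1$ before group $t$, since otherwise flipping the outcome of that test would change $J$ but not $y_t$. Every run agrees with a reference run up to its test in group $t$. So the policy would be $(t-1)$-honest, a contradiction.

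We now bound the last term of (4), first with $J$ in place of $y_t$. If $J=0$, then $m\le5\theta_{t-1}$. Given that the reference run selects an action of group $t-1$ with claim $y$ and weight $w$, that action succeeds with probability $p_y$. By (3), the conditional expectation of $s_{t,J}(m-\theta_t)$ is then at most
$$s_{t-1,y}(\theta_t-\theta_{t-1})+w+(1-p_y)s_{t,0}(5\theta_{t-1}-\theta_t)\le w+5\theta_{t-1}.$$
If the reference run has no test in group $t-1$, then $s_{t,J}(m-\theta_t)\le5\theta_{t-1}-2^{-n}\theta_t$.

Next, $m-\theta_t$ is at least $\theta_t/2$ when $J=1$, and at most $-\theta_t/2$ when $J=0$. So if $t\le n$ and $y_t\ne J$, replacing $s_{t,J}$ by $s_{t,y_t}$ lowers the product by at least $(s_{t,1}-s_{t,0})\theta_t/2\ge2^{-n-2}\theta_t$.

Each $\omega$ has probability at least $4^{-(4n+1)}$, and some $\omega$ is bad. Hence (4) is at most
$$\theta_{n+1}+W+5\theta_{t-1}-2^{-9n-4}\theta_t .$$
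Since $W+5\theta_{t-1}\le(W+5)\theta_t/K=2^{-9n-5}\theta_t$, this is less than $\theta_{n+1}\le G$.

*Honest policies.* A 0-honest policy starts with action 1. By (4), its expected utility is $\theta_{n+1}+\mathbb{E}\sum_uw_u$. The budget allows exactly those runs with $\sum_uw_u\le T$. So the expected utility is at most $G$, with equality if and only if the weights sum to $T$ on every run. In such a policy, $y_u$ is the outcome of the preceding test, all sequences $y_1,\dots,y_n$ have positive probability, and $x_u$ is chosen as a function of $y_1,\dots,y_u$. Therefore $G$ can be attained if and only if the quantified formula is true. ∎

This reduction depends on very small relative differences in utility. Theorem 1 implies that, barring a complexity collapse, any $\mathcal{PSPACE}$-hardness proof for one-step evaluations must do so.

**Theorem 5** *There is a nondeterministic algorithm that, given an instance with a fallback and trees of depth at most 1, a target $G>0$, and $0<\epsilon\le\frac12$, accepts if $\mathrm{OPT}\ge G$ and rejects if $\mathrm{OPT}<(1-\epsilon)G$. On inputs of length $\ell$ it runs in time $\ell^{O(\log(1/\epsilon))}$. Hence, for $\epsilon\ge\ell^{-O(1)}$, separating these two cases is not $\mathcal{PSPACE}$-hard under polynomial-time many-one reductions unless $\mathcal{PSPACE}\subseteq\mathrm{NTIME}(\ell^{O(\log\ell)})$.*

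**Proof**: Let $b=\lceil e\ln(2/\epsilon)\rceil$. Once its simulated values are fixed, the policy of Theorem 1 is described by a tree of plans of depth at most $b$. Whether it revises, and to which child plan, depends only on the current node of this tree and on the leaf of the instance just observed. So each node has at most $\ell$ children, and the tree has size $\ell^{O(b)}$.

We guess such a tree and check that it respects the budget. A node and a position in its plan determine the set of actions evaluated so far. We can therefore compute the expected utility exactly, by dynamic programming over the node, the position, and the true incumbent. We accept if the result is at least $(1-\epsilon)G$. ∎

## 5 Conclusion and future research

We asked how often an agent that evaluates independent actions under a deadline must change its plan, with utility measured from a fallback. For one-step evaluations, each further revision asymptotically divides the worst-case loss by $e^{1/e}$. For two-step evaluations, the worst-case loss falls at best polynomially in the number of revisions. Exact optimality is $\mathcal{PSPACE}$-complete even with one yes/no test per action, when costs are written in binary.

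Several questions remain: 1) finding the second-order term in Corollary 1, 2) determining whether the constant $e$ is still needed when all tests are yes/no, 3) deciding whether a number of revisions polynomial in $1/\epsilon$ suffices at every fixed depth, and 4) settling the complexity of ACTION-EVALUATION when all tests are yes/no and take the same time.
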